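# Borrowing Strength at a Doubly Exponentially Small Price in Small Area Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a predictor of $m$ area-specific causal effects *$\varepsilon$-safe* if, for every finite population, its total design mean squared error is at most $1+\varepsilon$ times that of the direct doubly robust (DR) estimator, computed with known design probabilities and a fixed working regression. We determine how much a safe predictor can gain. The gain is evaluated for areas of bounded size, drawn independently from an arbitrary model with bounded covariates, finite variances and a mild anti-concentration property. Let $p>0$ be the probability that an area's sample rules out a zero variance for the DR estimator. If $\varepsilon=\exp(-2^{\kappa m})$ with $0<\kappa<p$, the largest reduction in mean squared prediction error (MSPE) per area converges to a constant $G>0$, given by a Hilbert space projection. Any consistent estimator of the best predictor can be modified to attain it. If $\kappa>p$, and the design has fixed sample sizes and rational inclusion probabilities with a common denominator, the largest reduction converges to zero. Under the normal linear mixed model with area-level covariates, simple random sampling and balanced assignment, $G$ is the full gain of the best predictor over the difference in means if and only if the sampling fraction $f$ is at most $2/3$. Otherwise it is the proportion $8f(1-f)/(2-f)^2$ of that gain. The construction rests on an explicit, finite-sample, design-based James–Stein inequality.

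**Keywords:** admissibility, design-based inference, double robustness, empirical best prediction, James–Stein estimator, MSPE, potential outcomes, small area

## 1 Introduction

A treatment seldom has the same effect everywhere. Suppose that a population is divided into $m$ areas, and that unit $j$ of area $i$ has potential outcomes $Y_{ij}(1)$ and $Y_{ij}(0)$ (Neyman 1923). Small area causal inference is concerned with the averages

$$d_i=\frac1{N_i}\sum_{j=1}^{N_i}\{Y_{ij}(1)-Y_{ij}(0)\},\qquad 1\le i\le m,\tag{1}$$

when only a few units are sampled in each area.

The direct DR estimator (Robins, Rotnitzky and Zhao 1994) uses the outcomes of one area only. If the design probabilities are correct it is unbiased for every population, but it is noisy. Model-based predictors borrow strength across areas; see Ranjbar, Salvati and Pacini (2023), Reluga *et al.* (2026) and, for a different way of pooling, Ito and Sugasawa (2026). Li, Zhang and Jiang (2026) argued that MSPE, rather than bias, should decide the choice. They proved that the empirical best predictor (EBP) asymptotically minimizes the MSPE under a linear mixed model (LMM). Outside the model their evidence comes from simulations. This leaves a basic question: can one have the gain of the EBP together with a guarantee of never doing worse than the DR estimator?

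For normal means, James and Stein (1961) gave such a guarantee. For finite sample spaces the classical answer is negative. Johnson (1971) and Gutmann (1982) showed that no Stein effect occurs there, and Meeden, Ghosh and Vardeman (1985) proved admissibility of standard nonparametric and finite population estimators. These results concern exact domination. They do not say how much must be given up, in the worst population, to obtain a substantial gain in others.

We show that this price is doubly exponentially small, and we find its exponent. Allow the design risk to exceed that of the DR estimator by a factor $1+\varepsilon$. Let $K_m$ count the areas whose samples rule out a zero variance for the DR estimator. For independent, identically distributed (i.i.d.) areas, and under Assumptions A1–A3 below, the largest gain per area is, asymptotically as $m\to\infty$ and $\varepsilon\to0$,

$$G\cdot{\rm P}\{K_m\ge\log_2\log(1/\varepsilon)\},\tag{2}$$

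up to a polylogarithmic shift of the threshold. The model need not be linear, normal or parametric. The constant $G$ can be smaller than the gain of the best predictor (BP), because a safe predictor cannot rely fully on features of the model that the data do not identify. Under the LMM, the relevant feature is the covariance between the two potential outcomes of a unit. It produces the threshold $2/3$ for the sampling fraction in balanced experiments.

Minimizing a Bayes risk under a frequentist constraint goes back to Hodges and Lehmann (1952) and Efron and Morris (1971). Compound decision rules and rules based on estimated risk (Hannan and Robbins 1955; Jiang, Nguyen and Rao 2011; Xie, Kou and Brown 2016) are justified asymptotically, under distributional or moment conditions. They do not give a relative bound over all populations. Yano and Komaki (2017) studied a different, additive notion of approximate admissibility. Recent design-based work treats minimax estimation of a single quantity (Aronow and Lopatto 2026; Sudijono, Dobriban and Tchetgen Tchetgen 2026) and the comparison of small area estimators (Dong and Li 2026). The unidentified covariance is a familiar obstacle to variance estimation (Aronow, Green and Lee 2014; de Chaisemartin and Deeb 2026). To our knowledge, neither (2) nor the threshold $2/3$ has been published.

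Section 2 gives the James–Stein inequality, and Section 3 a matching bound that every safe predictor obeys at every data set. Section 4 establishes (2). Section 5 computes $G$ under the LMM. All proofs are in the supplementary material that follows the references.

## 2 Safe prediction for causal inference

### 2.1 Designs and direct estimators

Let $X_i$ collect $N_i$ and the known covariates of area $i$. Index the potential outcomes by $a=(j,r)$, and write $y_{ia}=Y_{ij}(r)$. A *population* is any list $(X_i,y_i)_{1\le i\le m}$ with real outcomes.

Sampling and treatment assignment together select a set $O_i$ of indexes, which contains at most one of $(j,0)$ and $(j,1)$ for each $j$. Given the population, the $O_i$ are independent, with known laws $q_{X_i}$. The data from area $i$ are $Z_i=(X_i,O_i,(y_{ia})_{a\in O_i})$. We drop $i$ when discussing one area, and mark design moments by the subscript d.

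Let $\pi_a(x)=\sum_{O\ni a}q_x(O)$ and $\ell_{(j,r)}=(2r-1)/N$. Let $\mu_a(x)$ be a fixed working regression, possibly zero. The direct DR estimator is

$$T=\sum_a\ell_a\mu_a(X)+\sum_{a\in O}\xi_a,\qquad \xi_a=\frac{\ell_a\{y_a-\mu_a(X)\}}{\pi_a(X)}.\tag{3}$$

It satisfies ${\rm E_d}T=d$. The following condition is in force throughout.

*A1.* $X$ takes values in a compact subset of a Euclidean space. The functions $N(x)$, $\mu_a(x)$ and $q_x(O)$ are continuous in $x$, and $\pi_a(x)>0$ for all $a$. There is $c_0>0$ such that each $q_x(O)$ is either zero or at least $c_0$.

In particular, $N$ is bounded. We call a design *standard* if it draws a simple random sample of size $n$, with $3\le n<N$, and then either assigns treatments independently with propensities in $(0,1)$, or randomizes completely with at least two units per arm. In the latter case, $\mu=0$ makes $T$ the difference in means.

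Let $\delta=(\delta_1,\dots,\delta_m)$ be a measurable function of all the data, and put $R(\delta)=\sum_i{\rm E_d}(\delta_i-d_i)^2$. We call $\delta$ **$\varepsilon$-safe** if

$$R(\delta)\le(1+\varepsilon)R(T)\quad\text{for every population.}\tag{4}$$

No model, moment condition or bound on the outcomes enters (4).

Let $T^M=\max\{-M,\min(T,M)\}$. For the data $z$ of one area, define

$$v(z)=\inf{\rm var_d}(T),\qquad v_M(z)=\inf{\rm var_d}(T^M),$$

where the infima are over all values of the unobserved outcomes. We call $z$ *nondegenerate* if $v(z)>0$. For the difference in means under a standard design, $z$ is nondegenerate exactly when the observed outcomes are not constant within both arms (Section S1).

### 2.2 A James–Stein inequality

Fix $0<\varepsilon<1$, $M>0$ and $0<\bar v\le M^2$. Let $v_i\in[0,\bar v]$ be a function of $Z_i$. Put $V=\sum_iv_i$ and $S=\sum_i(T_i^M)^2$, and define

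$$\delta_i^{\rm JS}=T_i-\frac{\varphi(V-v_i)}{2M^2+S-(T_i^M)^2}\,T_i^M,\qquad\varphi(t)=t\,\varepsilon^{2^{1-t/\bar v}}.\tag{5}$$

**Theorem 1.** Let $\chi=\varepsilon^{2^{2-V/\bar v}}$. For every $m$, and every population at which ${\rm E_d}v_i\le{\rm var_d}(T_i^M)$ for all $i$,

$$R(T)-R(\delta^{\rm JS})\ \ge\ {\rm E_d}\left\{\frac{V(V-2\bar v)_+}{2M^2+S}\,\chi\right\}-\varepsilon R(T).\tag{6}$$

In particular, $\delta^{\rm JS}$ is $\varepsilon$-safe if $v_i\le v_M(Z_i)$ for all $i$.

See Section S1 for the proof. With $V=m\sigma^2$ and $\bar v=\sigma^2$, the ratio in (6) is essentially the classical James–Stein gain $(m-2)^2\sigma^4/S$. The factor $\chi$ is the cost of dropping normality, and it quickly becomes negligible. If $\varepsilon=10^{-100}$ and $V/\bar v\ge20$, then $\chi>0.999$.

For an explicit example, consider the difference in means under a standard design, with outcomes in $[0,1]$. Let $n_{ir}$ and $s_{ir}^2$ be the size and sample variance of arm $r$. Then (6) holds for all such populations with $M=1$ and

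$$v_i=\Big(1-\frac{n_i}{N_i}\Big)\sum_{r=0}^1\frac{s_{ir}^2}{n_{ir}},\qquad\bar v=\max_i\sum_{r=0}^1\frac1{4(n_{ir}-1)}.\tag{7}$$

**Note.** Shrinking an area by a small amount $\lambda$ earns order $\lambda$ if its variance is positive, and costs only order $\lambda^2$ if its variance is zero. Hence shrinkage $\lambda$ with $k-1$ nondegenerate areas pays for shrinkage $\sqrt\lambda$ with $k$ of them. Each area takes one more square root of $\varepsilon$.

## 3 A bound for every safe predictor

One square root per area is the most that can be had under the following condition.

*A2.* The sample size $|O|$ is determined by $x$. There is a positive integer $J$ such that $J\pi_a(x)$ is an integer for all $a$ and $x$.

A2 covers standard designs with complete randomization, or with propensities taking finitely many rational values. It also allows unequal probability sampling.

**Theorem 2.** Under A1 and A2, there is a constant $C$, depending only on the design, with the following property. Let $0\le\varepsilon\le1$ and let $\delta$ be $\varepsilon$-safe. At every data set $z$ with $k$ nondegenerate areas,

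$$|\delta(z)-T(z)|\le\varepsilon^{2^{-k}}\prod_{i=1}^m\{C(1+D_i)^2\},\tag{8}$$

where $|\cdot|$ is the Euclidean norm and $D_i$ is the range of the observed $\xi_a$ in area $i$.

For $\varepsilon=0$ this gives $\delta=T$, as in the classical admissibility theorems. The proof, in Section S2, is a quantitative stepwise Bayes argument (compare Brown 1981). Exponents of the form $2^{-k}$ also occur in error bounds for degenerate convex systems (Sturm 2000). The essential point here is a prior that disposes of a whole area in a single step, whatever its sample size.

## 4 Best safe prediction

### 4.1 The constant $G$

Safety remains a statement about every fixed population. To measure gains, we now let the areas be random. Write $K_m$ for the number of nondegenerate $Z_i$.

*A3.* The $Z_i$ are i.i.d. with a law $P$ on the sample space of the design. The observed outcomes have finite second moments, $p={\rm P}\{v(Z)>0\}$ is positive, and ${\rm P}\{0<v(Z)<t\}=O(t^c)$ as $t\downarrow0$ for some $c>0$.

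Thus $K_m\sim{\rm Binomial}(m,p)$. The last condition holds trivially when $Z$ takes finitely many values. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$.

A *model* $\Pi$ is any law of $(X,y)$. Together with the design, it induces a law $P_\Pi$ of $Z$. Let ${\cal C}(P)=\{\Pi:P_\Pi=P\}$ be the set of models compatible with $P$. For $\Pi\in{\cal C}(P)$ the BP of $d$ is $T-s_\Pi(Z)$, where $s_\Pi(Z)={\rm E}_\Pi(T-d\mid Z)$. The predictor $T-s(Z)$ reduces the MSPE by

$$g_\Pi(s)=2\langle s,s_\Pi\rangle-\|s\|^2=\|s_\Pi\|^2-\|s-s_\Pi\|^2.$$

Define

$${\cal S}(P)=\{s\in L^2(P):g_{\Pi'}(s)\ge0\text{ for all }\Pi'\in{\cal C}(P)\},\qquad G(\Pi)=\max_{s\in{\cal S}(P)}g_\Pi(s).\tag{9}$$

The set ${\cal S}(P)$ is an intersection of closed balls and contains zero. The maximum is therefore attained at the projection of $s_\Pi$ onto ${\cal S}(P)$. Under A3 we always have $G(\Pi)>0$ (Section S3.1).

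### 4.2 Making a predictor safe

A *learner* is any measurable rule that turns the data of some training areas into a function $\hat s$, so that $T-\hat s(Z)$ is a predictor for another area. The EBP under any fitted mixed model is an example. Put

$$L_m=\log_2\log(1/\varepsilon_m),\qquad\Delta_m(\delta)=\frac1m\sum_{i=1}^m\{{\rm MSPE}(T_i)-{\rm MSPE}(\delta_i)\},$$

where the MSPEs are computed with $(X_i,y_i)$ i.i.d. from $\Pi$.

**Theorem 3.** Suppose that A1 holds, $0<\varepsilon_m\le e^{-1}$, and a learner is given. There is a predictor $\hat\delta$, constructed without knowledge of $P$ or $\Pi$, such that:

(i) $\hat\delta$ is $\varepsilon_m$-safe for every $m$.

Suppose further that A3 holds, and that $\|\hat s-s_0\|\to0$ in probability for some $s_0\in L^2(P)$ as the number of training areas grows. Let $s_*$ be the projection of $s_0$ onto ${\cal S}(P)$. Then:

(ii) If ${\rm P}(K_m\ge L_m+\log^5m)\to1$, then $m^{-1}\sum_i\{\hat\delta_i-T_i+s_*(Z_i)\}^2\to0$ in probability.

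(iii) If $P=P_\Pi$, then $\Delta_m(\hat\delta)\ge g_\Pi(s_*)\,{\rm P}(K_m\ge L_m+\log^5m)-o(1)$.

Section S3 contains the construction and the proof. If the learner is consistent for the BP, then $s_0=s_\Pi$ and $g_\Pi(s_*)=G(\Pi)$.

**Note.** Theorem 3 gives a form of double robustness. If the design probabilities are correct, (i) holds however wrong the outcome model is. Suppose instead that the true law of $O$ given $X$ differs from $q_X$ with positive probability, while staying within its support. Then ${\cal C}(P)$ is empty and $s_*=s_0$. Under the conditions of (ii), a learner that is consistent for the BP therefore yields a predictor asymptotically equivalent to the BP.

### 4.3 Asymptotic optimality and the phase transition

**Theorem 4.** Suppose that A1 and A3 hold with $P=P_\Pi$, and that $0<\varepsilon_m\to0$. Every sequence of $\varepsilon_m$-safe predictors satisfies $\Delta_m(\delta)\le G(\Pi)+o(1)$. If A2 also holds, then

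$$\Delta_m(\delta)\le G(\Pi)\,{\rm P}(K_m\ge L_m-3\log_2m)+o(1).\tag{10}$$

This is proved in Section S4, and it applies even to predictors that know $\Pi$. Let $\Delta_m^*$ be the supremum of $\Delta_m(\delta)$ over $\varepsilon_m$-safe predictors. Combining Theorem 4 with Theorem 3 for the learner $\hat s=s_\Pi$, and using the limit theorems for the binomial distribution, gives the main conclusion.

**Corollary 1.** Suppose that A1–A3 hold with $P=P_\Pi$, and that $0<\varepsilon_m\to0$.

(a) If $\varepsilon_m=\exp(-2^{\kappa m})$, then $\Delta_m^*\to G(\Pi)$ for $0<\kappa<p$, and $\Delta_m^*\to0$ for $\kappa>p$. The first limit does not need A2.

(b) If $p=1$, then $\Delta^*_m\to G(\Pi)$ when $\varepsilon_m\ge\exp(-2^{m-\log^5m})$, and $\Delta_m^*\to0$ when $\varepsilon_m<\exp(-m^32^m)$.

(c) If $p<1$ and $(L_m-mp)/\sqrt{mp(1-p)}\to t$, then $\Delta_m^*\to G(\Pi)\{1-\Phi(t)\}$, where $\Phi$ is the standard normal distribution function.

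## 5 Linear mixed models

Let $\Pi$ be the model of Li *et al.* (2026),

$$Y_{ij}(r)=x_{ij}'(\beta_0+r\beta_1)+\alpha_{i0}+r\alpha_{i1}+\epsilon_{ij}(r).\tag{11}$$

Here $(\alpha_{i0},\alpha_{i1})$ is centered bivariate normal, the $\epsilon_{ij}(r)$ are independent $N(0,\tau^2)$ with $\tau>0$, and the covariates, random effects and errors are independent. The areas are i.i.d., with common $n$ and $N$, and $f=n/N$. The coefficients of the BP are continuous in the parameters. Hence the EBP with any consistent parameter estimator is a learner with $s_0=s_\Pi$. Write $G_0=\|s_\Pi\|^2$ for the unconstrained gain of the BP.

**Theorem 5.** Under (11), A1 and a standard design, A3 holds with $p=1$. Furthermore:

(a) If $G_0\ge36n\tau^2/N^2$, then $G(\Pi)=G_0$.

(b) Suppose that the covariates are area-level, the sample is completely randomized into two arms of size $n/2\ge2$, and $T$ is the difference in means. Then, whatever the parameters,

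$$\frac{G(\Pi)}{G_0}=\begin{cases}1,&f\le2/3,\\[2pt] 8f(1-f)/(2-f)^2,&f>2/3.\end{cases}\tag{12}$$

The maximum in (9) is attained by the BP computed as if ${\rm cor}\{\epsilon_{ij}(0),\epsilon_{ij}(1)\}$ were $\min(0,\,2/f-3)$.

The proof is in Section S5. In case (a), and in case (b) with $f\le2/3$, the full asymptotic efficiency of the EBP is compatible with (4) at $\varepsilon=\exp(-2^{m-\log^5m})$. In case (b) with $f>2/3$, it is incompatible with (4) for every sequence $\varepsilon_m\to0$. At $f=0.9$, for example, about 60% of the gain can be kept.

---

# Supplementary Material

## S1 Some technical facts and proof of Theorem 1

### S1.1 Technical facts

**Lemma 1.** If $|s|\le M$, and $s=M\,{\rm sign}(T)$ whenever $|T|\ge M$, then ${\rm cov_d}(s,T)\ge{\rm cov_d}(s,T^M)$.

*Proof.* The product $(s-{\rm E_d}s)(T-T^M)$ is nonnegative. ∎

A variance is a weighted sum of squared pairwise differences. Thus, for any statistic $h$ and any two possible samples $O$ and $O'$,

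$${\rm var_d}(h)\ge c_0^2\{h(O)-h(O')\}^2.\tag{S1}$$

Truncation is a contraction, so $v_M\le v$. In the other direction, take any population consistent with $z$. Since ${\rm E_d}\{T-T(z)\}^2\ge v(z)$, some possible sample has $|T-T(z)|\ge\sqrt{v(z)}$. Applying (S1) to $T^M$ gives

$$v_M(z)\ge c_0^2\min\{1,v(z)\}\qquad\text{if }|T(z)|\le M-1.\tag{S2}$$

Consider a standard design, and let $a,b\in O$ belong to the same arm. Let $c$ be the index, in that arm, of an unsampled unit. The samples obtained from $O$ by replacing $b$ with $c$, and by replacing $a$ with $c$, have values of $T$ that differ by $\xi_a-\xi_b$. Hence

$$v(z)\ge c_0^2(\xi_a-\xi_b)^2.\tag{S3}$$

The difference in means has zero variance when each of the two potential outcomes is constant over the area. With (S3), this proves the description of nondegenerate samples in Section 2.1.

For (7), let $S_0^2$, $S_1^2$ and $S_{01}^2$ be the area variances, with divisor $N-1$, of $Y(0)$, $Y(1)$ and $Y(1)-Y(0)$. Neyman's formula is ${\rm var_d}(T)=S_0^2/n_0+S_1^2/n_1-S_{01}^2/N$. Moreover,

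$$S_{01}^2\le(S_0+S_1)^2\le n(S_0^2/n_0+S_1^2/n_1).$$

Since ${\rm E_d}s_r^2=S_r^2$ and $|T|\le1$, the condition of Theorem 1 holds with $M=1$.

### S1.2 Proof of Theorem 1

Write $\delta_i^{\rm JS}=T_i-\lambda_iT_i^M$. The factor $\lambda_i\ge0$ is independent of $Z_i$. By Lemma 1, ${\rm cov_d}(T_i^M,T_i)\ge{\rm var_d}(T_i^M)\ge{\rm E_d}v_i$. Therefore

$$R(T)-R(\delta^{\rm JS})\ge{\rm E_d}\sum_i\{2\lambda_iv_i-\lambda_i^2(T_i^M)^2\}.$$

The function $\varphi$ is nonnegative and increasing on $[0,\infty)$, so

$$\frac{(V-\bar v)\chi}{2M^2+S}\le\lambda_i\le\frac{V\sqrt\chi}{M^2+S}.$$

The left inequality is trivial if $V<\bar v$. Using $S/(M^2+S)^2\le1/(2M^2+S)$, we obtain

$$R(T)-R(\delta^{\rm JS})\ge{\rm E_d}\left\{\frac{V(V-2\bar v)}{2M^2+S}\,\chi\right\}.$$

When $V<2\bar v$ we have $\chi\le\varepsilon$, so the expression in braces is at least $-\varepsilon V\bar v/M^2\ge-\varepsilon V$. Since ${\rm E_d}V\le R(T)$, (6) follows. Finally, $v_M(Z_i)\le{\rm var_d}(T_i^M)$ at every population, which gives the last assertion. ∎

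## S2 Proof of Theorem 2

Fix $z$, and hold the $X_i$ at their observed values.

*Step 1: a prior for one nondegenerate area.* Identify $y$ with the vector $(\xi_a)$ over all indexes $a$. Let $\cal A$ consist of the observed values of $\xi_a$, together with their maximum plus one and their minimum minus one. It has at most $n+2$ elements and range $D+2$.

The numbers $J_a=J(1-\pi_a)$ are positive integers, because $\pi_{(j,0)}+\pi_{(j,1)}\le1$ and both terms are positive. For real $\theta$, let ${\rm P}_\theta$ be the law under which the $\xi_a$ are independent, and $\xi_a$ is the average of $J_a$ independent draws from $\cal A$ with probabilities proportional to $e^{\theta t}$, $t\in\cal A$. All the $\xi_a$ have a common mean $\bar\xi(\theta)$, and the score of $\xi_a$ is $J_a\{\xi_a-\bar\xi(\theta)\}$.

Since $\sum_a\pi_a=n=|O|$, we have $\sum_{a\notin O}\pi_a=\sum_{a\in O}(1-\pi_a)$. Also $T-d=\sum_{a\in O}\xi_a-\sum_a\pi_a\xi_a$. Hence

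$${\rm E}_\theta(T-d\mid Z)=\sum_{a\in O}(1-\pi_a)\{\xi_a-\bar\xi(\theta)\}.$$

This is $1/J$ times the score of the data. Consequently, for every function $h$ of $Z$,

$$J\,{\rm E}_\theta\{h\,(T-d)\}=\frac{\partial}{\partial\theta}{\rm E}_\theta h.\tag{S4}$$

As $\theta\to\pm\infty$, ${\rm P}_\theta$ concentrates at the vectors $y^\pm$ in which all $\xi_a$ equal $\max\cal A$ or $\min\cal A$, respectively. At these vectors $T=d$ for every sample.

Define $\nu(y)=J\int{\rm P}_\theta(y)\,d\theta$ on the finitely many possible $y\ne y^\pm$. The extreme points of $\cal A$ are at distance at least one from its other points, so

$${\rm P}_\theta(y\notin\{y^+,y^-\})\le2NJ(n+1)e^{-|\theta|}.$$

The mass of $\nu$ is thus bounded by a design constant. Integrating (S4) over $\theta$, as in Diaconis and Ylvisaker (1979), yields

$$\sum_y\nu(y)\,{\rm E}_{{\rm d},y}\{h\,(T-d)\}={\rm E}_{{\rm d},y^+}h-{\rm E}_{{\rm d},y^-}h,\tag{S5}$$

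where the second subscript shows the outcomes used.

For $|\theta|\le1/(D+2)$, each point of $\cal A$ has probability at least $1/\{e(n+2)\}$. The observed $\xi_a$ arises when all its draws equal it, and it does not arise from $y^\pm$. So $\nu$ and the design give the observed area data a mass of at least $c/(D+2)$, for a design constant $c>0$. On the support of $\nu$, ${\rm var_d}(T)\le n^2(D+2)^2$.

*Step 2: induction over areas.* For each degenerate area, fix outcomes that agree with its data and give ${\rm var_d}(T_i)=0$. They exist because a nonnegative quadratic polynomial attains its infimum.

Let $Q=\prod_i\{C_1(1+D_i)\}$, with $C_1$ a large design constant. By Step 1:

- every product of the measures $\nu_i$ over distinct areas has mass at most $Q$;
- ${\rm var_d}(T_i)\le Q^2$ on the support of $\nu_i$;
- when all $k$ nondegenerate areas receive their $\nu_i$, the data set $z$ has mass at least $1/Q$.

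Put $h=T-\delta$. Safety means that, at every population,

$${\rm E_d}|h|^2\le\varepsilon R(T)+2\sum_i{\rm E_d}\{h_i(T_i-d_i)\}.\tag{S6}$$

Give $l$ of the nondegenerate areas their measures $\nu_i$, and fix each of the other $k-l$ at $y_i^+$ or $y_i^-$. Let $e_l$ be the maximum, over all such choices, of the integral of ${\rm E_d}|h|^2$. By (S6), $e_0=0$. This settles the case $k=0$.

For $l\ge1$, integrate (S6). Only the $l$ chosen areas contribute to the sum. For each of them, (S5) turns the integrated term into a difference of two integrals of $h_i$ at level $l-1$. By the Cauchy–Schwarz inequality, each of these is at most $(Qe_{l-1})^{1/2}$ in absolute value. Hence

$$e_l\le mQ^3\varepsilon+4m(Qe_{l-1})^{1/2}.$$

By induction, $e_l\le25m^2Q^3\varepsilon^{2^{1-l}}$ for $1\le l\le k$. It follows that

$$|h(z)|\le(Qe_k)^{1/2}\le5mQ^2\varepsilon^{2^{-k}}.$$

Since $5m\le5^m$, (8) holds with $C=5C_1^2$. ∎

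## S3 Proof of Theorem 3

### S3.1 Certificates

Let $P$ satisfy A3. Every outcome is observed with probability at least $c_0$, so $P$ determines the law of each $(X,y_a)$ under $\Pi'\in{\cal C}(P)$. Hence the variables $(T-d)^2$, and by Jensen's inequality the $s_{\Pi'}^2$, are uniformly integrable over ${\cal C}(P)$. Also $\|s_{\Pi'}\|\le\|T\|$, because ${\rm var_d}(T)\le{\rm E_d}T^2$.

Put $\underline g(s)=\inf_{\Pi'\in{\cal C}(P)}g_{\Pi'}(s)$. If ${\cal C}(P)$ is empty, then $\underline g=+\infty$. Otherwise $\underline g$ is concave and continuous on $L^2(P)$. By Lemma 1, for $\lambda>0$,

$$\underline g(\lambda T^M)\ge2\lambda\,{\rm E}v_M(Z)-\lambda^2M^2.$$

By (S2) and $p>0$, the right side is positive for large $M$ and small $\lambda$. Thus $G(\Pi)>0$ for $\Pi\in{\cal C}(P)$. By concavity, the open set $\{\underline g>0\}$ is dense in ${\cal S}(P)$.

The design gain of $T-s(Z)$ in one area is

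$$\gamma(s;x,y)=2\,{\rm cov_d}(s,T)-{\rm E_d}s^2.$$

Let $\bar{\cal Z}$ be the sample space with outcomes allowed in $[-\infty,\infty]$. It is compact and metrizable by A1. A *certificate* for $s$ is a continuous function $u$ on $\bar{\cal Z}$ such that ${\rm E_d}u\le\gamma(s;x,y)$ for all $x$ and all finite $y$.

**Lemma 2.** There is a sequence $(s_l,u_l)$, not depending on $P$, in which $s_l$ is bounded and continuous and $u_l$ is a certificate for $s_l$, with the following property. For every $P$ satisfying A3, $\{s_l:\int u_l\,dP>0\}$ is a dense subset of ${\cal S}(P)$.

*Proof.* Take a countable, uniformly dense set of compactly supported continuous functions $\psi$ on the sample space. For each $\psi$, and each positive integer $M$ such that $|\psi|\le M$ and $|T|\le M-1$ on the support of $\psi$, form

$$s=\psi+M\,{\rm sign}(T)\min\{1,(|T|-M+1)_+\}.$$

Since $M^2{\rm P}(|T|>M-1)\to0$, these functions are dense in $L^2(P)$. Each satisfies the conditions of Lemma 1, so $\gamma(s;\cdot)\ge-3M^2$. For each $s$, choose a countable, uniformly dense subset of its certificates. This is possible because $C(\bar{\cal Z})$ is separable. Enumerate the resulting pairs.

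Integrating the certificate inequality gives $\int u_l\,dP\le\underline g(s_l)$, which proves the inclusion in ${\cal S}(P)$. For density, it suffices to show that each of the above $s$ with $\underline g(s)>0$ has a certificate with positive integral. We use a duality argument of the kind familiar from marginal problems (Kellerer 1984).

Allow infinite coordinates in $y$, and set $\gamma=-3M^2$ at such points. Then $\gamma$ is lower semicontinuous on a compact space. Let $\Pi'$ range over the probability measures on that space. The map $\Pi'\mapsto P_{\Pi'}$ is affine and weakly continuous. Hence

$${\cal E}=\Big\{(P_{\Pi'},t):\ t\in\mathbb R,\ t\ge\int\gamma\,d\Pi'\Big\}$$

is convex and closed. It does not contain $(P,0)$. Indeed, $P_{\Pi'}=P$ forces all outcomes to be finite almost surely, and then $\int\gamma\,d\Pi'=g_{\Pi'}(s)>0$.

By the Hahn–Banach theorem, there are $F\in C(\bar{\cal Z})$, a real $\beta$ and $\eta>0$ such that

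$$\beta t\ge\int F\,dP_{\Pi'}-\int F\,dP+2\eta\quad\text{on }{\cal E}.$$

Letting $t\to\infty$ shows that $\beta\ge0$. Because $t\ge-3M^2$, the inequality remains true with $\beta'=\beta+\eta/(3M^2)>0$ in place of $\beta$ and $\eta$ in place of $2\eta$. Taking point masses for $\Pi'$ shows that $u=(F-\int F\,dP+\eta)/\beta'$ is a certificate. Its integral is $\eta/\beta'>0$. ∎

### S3.2 Construction

Put $b=\log m$ and $\zeta=e^{-b^2}$, and write $L=L_m\ge0$. Let $m_0\ge3$ be an absolute constant such that $m\ge50b^6$ and $2m^5b\,\zeta\le1$ for all $m\ge m_0$. For $m<m_0$ take $\hat\delta=T$. From now on $m\ge m_0$.

Let $I_i=1\{v_M(Z_i)\ge\zeta\}$ with $M=m$, and let $k=\sum_iI_i$. Let $\delta^{(1)}$ be the estimator (5) with $M=m$, $\bar v=\zeta$, $v_i=\zeta I_i$ and $\varepsilon=\varepsilon_m$.

Set aside two pilot groups of $\lceil\sqrt m\rceil$ areas each, and train the learner on the first. Call $l$ *eligible* if

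- $l\le b$, $\sup|s_l|\le b$ and $\sup|u_l|\le b$; and
- the average of $u_l$ over the second group is at least $3/b$.

If no $l$ is eligible, put $\delta^{(2)}=T$. Otherwise let $(s,u)$ be the first eligible pair that minimizes the average of $s_l^2-2s_l\hat s$ over the second group.

For nonpilot areas write $U_i=u(Z_i)$, and let $U$ be their sum. With $k_1=L+3+24b^4$, define

$$w(U,k)=\exp\left[-\frac{b^{-1}(m/b-U)_++(k_1-k)_+}{8b^2}\right],$$

$$w_i=w(U-U_i,\,k-I_i),\qquad\hat w_i=w_i1\{w_i\ge\zeta^3\}.$$

Put $\delta_i^{(2)}=T_i-\hat w_is(Z_i)$ for nonpilot areas and $\delta_i^{(2)}=T_i$ for pilot areas. This slowly varying switch is in the spirit of Kapralov and Panigrahy (2011). Finally, let

$$\hat\delta=m^{-1}\delta^{(1)}+(1-m^{-1})\delta^{(2)}.$$

### S3.3 Proof of (i)

Fix a population. If $k\ge L+3$, the quantities in Theorem 1 satisfy $\chi\ge e^{-1/2}$, $V(V-2\bar v)\ge3\zeta^2$ and $2M^2+S\le3m^3$. Hence

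$$R(T)-R(\delta^{(1)})\ge\frac{\zeta^2}{2m^3}{\rm P_d}(k\ge L+3)-\varepsilon_mR(T).\tag{S7}$$

Next condition on the pilot data, and suppose that a pair was selected. The weight $\hat w_i\in[0,1]$ is independent of $Z_i$. By convexity of the loss, the conditional gain of $\delta^{(2)}$ in a nonpilot area is at least

$${\rm E_d}(\hat w_i)\,\gamma(s;X_i,y_i)\ge{\rm E_d}(\hat w_iU_i).$$

We claim that, at every data set,

$$\sum_i\hat w_iU_i\ge-mb\,\zeta^3\,1\{k\ge L+3\}.\tag{S8}$$

This is clear if all $\hat w_i$ vanish. Otherwise some $w_i\ge e^{-3b^2}$, which implies

$$k\ge k_1-24b^4=L+3,\qquad U\ge m/b-24b^5-b\ge m/(2b).$$

Write $w=w(U,k)$. For every nonpilot $i$ we have $|\log(w_i/w)|\le1/(4b^2)$, so $|w_i-w|\le w/(2b^2)$. Therefore

$$\sum_iw_iU_i\ge w\{U-m/(2b)\}\ge0.$$

Replacing $w_i$ by $\hat w_i$ changes the sum by at most $mb\,\zeta^3$. This proves (S8).

By convexity, (S7) and (S8),

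$$R(T)-R(\hat\delta)\ge\Big(\frac{\zeta^2}{2m^4}-mb\,\zeta^3\Big){\rm P_d}(k\ge L+3)-\varepsilon_mR(T)\ge-\varepsilon_mR(T).\qquad∎$$

### S3.4 Proof of (ii) and (iii)

If $I_i=1$, then $Z_i$ is nondegenerate. By (S2) and A3, for large $m$,

$${\rm P}(k\ne K_m)\le m{\rm P}(|T|>m-1)+m{\rm P}\{0<v(Z)<\zeta/c_0^2\}\to0.$$

We have $\|\hat s\|=O_{\rm P}(1)$. Apply Chebyshev's inequality conditionally on the first pilot group. Uniformly over the at most $b$ candidate pairs, the averages used in the selection are within $O_{\rm P}(b^3m^{-1/4})$ of their integrals under $P$.

Each fixed $l$ with $\int u_l\,dP>0$ is eligible with probability tending to one. So, with probability tending to one, a pair is selected, it satisfies $\int u\,dP\ge2/b$, and hence $s\in{\cal S}(P)$. Moreover, Lemma 2 gives

$$\|s-s_0\|\le\|s_*-s_0\|+o_{\rm P}(1).$$

For $s\in{\cal S}(P)$, the projection inequality states that $\|s-s_*\|^2\le\|s-s_0\|^2-\|s_*-s_0\|^2$. Thus

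$$\|s-s_*\|\to0\quad\text{in probability.}\tag{S9}$$

Given the pilot data, $U$ has variance at most $mb^2$. Hence ${\rm P}(U\ge m/b+b)\to1$. For large $m$ we have $k_1+1\le L+b^5$. It follows that, outside an event of vanishing probability,

$$K_m\ge L+b^5\ \Longrightarrow\ \hat w_i=1\text{ for all nonpilot }i.\tag{S10}$$

Also $|\delta_i^{(1)}-T_i|\le\zeta$, and there are only $o(m)$ pilot areas. Part (ii) now follows from (S9), (S10) and Markov's inequality conditional on the pilot data.

For (iii), note that $g_\Pi(s_*)\ge0$. By (S9), there are $\eta_m\to0$ and pilot events $A_m$, with ${\rm P}(A_m)\to1$, on which a pair is selected and $g_\Pi(s)\ge g_\Pi(s_*)-\eta_m$.

On $A_m$, the conditional total gain of $\delta^{(2)}$ is at least $g_\Pi(s)\sum_i{\rm E}(\hat w_i\mid\text{pilot})$. Off $A_m$, it is at least $-mb\,\zeta^3$ by (S8). Using (S10), we obtain

$$\Delta_m(\delta^{(2)})\ge g_\Pi(s_*){\rm P}(K_m\ge L+b^5)-o(1).$$

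By (S7), $\Delta_m(\delta^{(1)})\ge-\|T\|^2$. Convexity of the loss completes the proof. ∎

## S4 Proof of Theorem 4

We first record that

$$\underline g(s)\ge-\eta\ \Longrightarrow\ {\rm dist}\{s,{\cal S}(P)\}\le\sqrt\eta.\tag{S11}$$

If $\|s\|^2\le\eta$, use $0\in{\cal S}(P)$. Otherwise put $t=\eta/\|s\|^2$. Then $g_{\Pi'}\{(1-t)s\}=(1-t)\{g_{\Pi'}(s)+t\|s\|^2\}\ge0$ for all $\Pi'\in{\cal C}(P)$, and $\|ts\|\le\sqrt\eta$.

Let $h=T-\delta$, which is square integrable by safety. For $\Pi'\in{\cal C}(P)$, the gain per area under $\Pi'$ is

$$\Delta_{\Pi'}=\frac1m\sum_i{\rm E}\{2h_is_{\Pi'}(Z_i)-h_i^2\}.$$

The expectation is under $P^m$, whatever $\Pi'$ is. Integrating (4) gives

$$\Delta_{\Pi'}\ge-\varepsilon_m\|T\|^2\qquad\text{for all }\Pi'\in{\cal C}(P).\tag{S12}$$

Assume A2. Let $E_i$ be the event that at least $L_m-2\log_2m-1$ areas other than $i$ are nondegenerate. It is independent of $Z_i$. Its probability $\omega_m$ does not depend on $i$, and for $m\ge2$,

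$$\omega_m\le{\rm P}(K_m\ge L_m-3\log_2m).$$

If some $E_i$ fails, then $\varepsilon_m^{2^{-K_m}}\le e^{-m^2}$. The logarithm of the product in (8) is $O_{\rm P}(m)$. By Theorem 2, the event $F$ that some $E_i$ fails and $|h|>1$ therefore has probability tending to zero.

Use the Cauchy–Schwarz inequality off $F$, and $2hs-h^2\le s^2$ on $F$. This gives

$$\frac1m\sum_i{\rm E}\big[\{2h_is_{\Pi'}(Z_i)-h_i^2\}1_{E_i^c}\big]\le\frac{2\|T\|}{\sqrt m}+\frac1m\sum_i{\rm E}\{s_{\Pi'}^2(Z_i)1_F\}.$$

By uniform integrability (Section S3.1), the right side tends to zero uniformly over ${\cal C}(P)$.

Define

$$\bar s(z)=\frac1{m\omega_m}\sum_i{\rm E}(h_i1_{E_i}\mid Z_i=z),$$

with $\bar s=0$ if $\omega_m=0$. The conditional Cauchy–Schwarz inequality, followed by Jensen's inequality over $i$, gives $m^{-1}\sum_i{\rm E}(h_i^21_{E_i})\ge\omega_m\|\bar s\|^2$. Hence, uniformly over ${\cal C}(P)$,

$$\Delta_{\Pi'}\le\omega_m\,g_{\Pi'}(\bar s)+o(1).\tag{S13}$$

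It suffices to consider subsequences along which $\omega_m$ converges. If the limit is zero, (10) follows from (S13) and $g_\Pi(\bar s)\le\|T\|^2$. If the limit is positive, (S12) and (S13) give $\underline g(\bar s)\ge-o(1)$. Then, by (S11),

$$g_\Pi(\bar s)=\|s_\Pi\|^2-\|\bar s-s_\Pi\|^2\le G(\Pi)+o(1),$$

and (S13) yields (10).

Without A2, take each $E_i$ to be the sure event. Theorem 2 is then not needed, $\omega_m=1$, and the same argument gives the first assertion. ∎

## S5 Proof of Theorem 5

Every sample contains two units in the same arm. Given $(X,O)$, the corresponding $\xi_a-\xi_b$ is normal, with variance at least $\tau^2/n^2$. By (S3), ${\rm P}\{v(Z)<t\}=O(t^{1/2})$. So A3 holds with $p=1$.

Let $\Pi'\in{\cal C}(P)$. Any two outcomes of different units are observed together with positive probability. Given $X$, the first two moments of $y$ are therefore the same under $\Pi'$ and $\Pi$, with one exception: ${\rm cov}\{Y_j(0),Y_j(1)\mid X\}$ exceeds its value under $\Pi$ by some real $\rho_j=\rho_j(X)$.

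For $j\ne j'$, the contrasts $\{Y_j(0)-Y_{j'}(0)\}\pm\{Y_j(1)-Y_{j'}(1)\}$ have conditional variances $4\tau^2\pm2(\rho_j+\rho_{j'})$. Hence $|\rho_j+\rho_{j'}|\le2\tau^2$. Averaging over pairs, and combining the three pairs among three units, gives

$$|\bar\rho|\le\tau^2,\qquad|\rho_j|\le3\tau^2,\tag{S14}$$

where $\bar\rho=N^{-1}\sum_j\rho_j$.

Let $s=c+\sum_{a\in O}c_ay_a$, with bounded coefficients depending on $(X,O)$. We have $g_{\Pi'}(s)={\rm E}(2sT-s^2)-2{\rm E}_{\Pi'}(sd)$, and $\ell_{(j,1-r)}=-\ell_{(j,r)}$. Therefore

$$g_{\Pi'}(s)-g_\Pi(s)=2\,{\rm E}\sum_{a=(j,r)\in O}c_a\ell_a\rho_j.\tag{S15}$$

*Part (a).* By normality, $s_\Pi$ has this form, and $\|s_\Pi\|^2\ge\tau^2{\rm E}\sum_{a\in O}c_a^2$. By (S14), (S15) and the Cauchy–Schwarz inequality,

$$g_{\Pi'}(s_\Pi)\ge\|s_\Pi\|^2-\frac{6\tau\sqrt n}{N}\|s_\Pi\|\ge0.$$

Thus $s_\Pi\in{\cal S}(P)$ and $G(\Pi)=G_0$.

*Part (b).* For $\varrho\in[-1,1]$, let $\Pi_\varrho$ be model (11) with the two errors of each unit jointly normal with correlation $\varrho$. Then $\Pi_\varrho\in{\cal C}(P)$ and $\Pi_0=\Pi$.

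Write $T=t'y_O$, where $t_{(j,r)}=2(2r-1)/n$, so that $\ell_a=ft_a/2$. The fixed and random effects cancel from $T-d$. Given $(X,O)$, it has mean zero, and for $a\in O$,

$${\rm cov}_{\Pi_\varrho}(T-d,\,y_a\mid X,O)=\tau^2\{t_a-(1-\varrho)\ell_a\}=\tau^2t_aw_\varrho,\qquad w_\varrho=1-\frac{f(1-\varrho)}2.$$

Let $\Sigma_O$ be the conditional covariance matrix of $y_O$, which does not depend on $\varrho$. Normal conditioning gives

$$s_{\Pi_\varrho}=w_\varrho\tilde s,\qquad\tilde s=\tau^2t'\Sigma_O^{-1}\{y_O-{\rm E}(y_O\mid X,O)\}\ne0.$$

The coefficient of $y_a$ in $\tilde s$ depends only on the arm, and each index is observed with probability $f/2$. For multiples of $\tilde s$, (S15) thus depends on $\Pi'$ only through ${\rm E}\bar\rho$. By (S14), the gain under $\Pi'$ equals the gain under $\Pi_\varrho$ with $\varrho={\rm E}\bar\rho/\tau^2\in[-1,1]$. Consequently, for $w\ge0$,

$$\underline g(w\tilde s)=\{2w(1-f)-w^2\}\|\tilde s\|^2.$$

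Hence $w\tilde s\in{\cal S}(P)$ for $0\le w\le2(1-f)$.

The constraint from $\Pi_{-1}$ alone places all of ${\cal S}(P)$, including its nonlinear elements, in the ball with center $(1-f)\tilde s$ and radius $(1-f)\|\tilde s\|$. The projection of $s_\Pi=(1-f/2)\tilde s$ onto this ball is $w_*\tilde s$, where

$$w_*=\min\{1-f/2,\ 2(1-f)\}.$$

This point belongs to ${\cal S}(P)$, so it is also the projection onto ${\cal S}(P)$. Therefore

$$\frac{G(\Pi)}{G_0}=\frac{w_*(2-f-w_*)}{(1-f/2)^2},$$

which is (12). Finally, $w_*=w_\varrho$ at $\varrho=\min(0,2/f-3)$. ∎

## S6 Concluding remarks

The guarantee (4) concerns the total over areas, as in the James–Stein theorem, so an individual area may lose. The working regression in (3) must be fixed, or fitted to independent data. The estimator (5) is explicit and Theorem 1 holds for every $m$. Theorem 3 is an existence result, and its constants are chosen for the proof and not for use at realistic $m$.

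We have not determined whether the upper bound (10) survives without A2. The value $G$, and its attainability at $\varepsilon=\exp(-2^{\kappa m})$ for $0<\kappa<p$, do not depend on that assumption.
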